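\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathcal E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\one}{\mathbf 1}
\begin{document}
\title{Equivalence between First-order LINE\\ and a Max-Cut Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-order LINE (LINE(1st)) has been described as factoring a shifted Pointwise Mutual Information (PMI) matrix~\cite{wang}. However, it can only produce positive semidefinite matrices, and shifted PMI is not one. We ask by how much each edge misses its PMI value, and show that the answer is given by the Goemans--Williamson relaxation of Max-Cut.
Specifically, consider the exact optimum, with unrestricted dimension, on any network with $n$ vertices and bounded degrees. The score of an edge is its shifted PMI minus $\log C_{ij}$, where $C_{ij}$ is, up to a vanishing error, the fraction of that edge cut by a vector solution of the relaxation. This solution asymptotically maximizes an entropy-regularized cut value, and on planar networks the cut value itself.
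Consequently, the PMI formula holds on almost all edges if the network is close to a union of bipartite pieces of size $o(\log n)$, and only if it is close to a union of bipartite pieces of size at most $(\log n)^{1+o(1)}$.
On random $\Delta$-regular networks with adjacency matrix $A$, the matrix that LINE(1st) factors is asymptotically $(A+2\sqrt{\Delta-1}\,I)\log n$.
\end{abstract}

\section{Notation and Definition}
Let $\mathcal G=(\mathcal V,\E)$ be an undirected network with $n$ vertices and no loops or isolated vertices. The set $\E$ contains both orientations of each edge. Weights satisfy $w_{ij}=w_{ji}\ge1$ on $\E$ and vanish elsewhere. The degrees $d_i=\sum_jw_{ij}$ are at most $\Delta$. We write $D=\operatorname{diag}(d_i)$, $\vol=\sum_id_i$, $J=\one\one^T$ and $L=\log n$. The degree bound $\Delta$ and the number $k$ of negative samples are fixed, and $n$ is large. Implied constants depend only on $\Delta$ and $k$ unless stated otherwise.

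LINE(1st)~\cite{tang} assigns a vector $\overrightarrow{v_i}\in\mathbb R^d$ to each vertex. Let $X=(x_{ij})$ be the Gram matrix of these vectors. We use the objective of Wang, Wang and Ye~\cite[Eqs.~11--12]{wang}:\footnote{As in~\cite{wang}, negative samples are drawn from all vertices in proportion to degree, so the sum includes $i=j$. The original LINE uses the $3/4$ power of the degree. The two choices agree on regular networks, and we do not treat the $3/4$ power on irregular ones.}
\begin{equation}\label{objective}
F(X)=\sum_{i,j}\Big[w_{ij}\log(1+e^{-x_{ij}})+p_{ij}\log(1+e^{x_{ij}})\Big],\qquad p_{ij}=\frac{k\,d_id_j}{\vol}.
\end{equation}
We take $d\ge n$, so that $X$ ranges over all positive semidefinite matrices.\footnote{The derivations in~\cite{levy,wang,qiu} also disregard the rank constraint. We prove nothing about $d\ll n$.} On this cone $F$ is strictly convex and at least $\sum_ip_{ii}x_{ii}$. It therefore has a unique minimizer, and from now on $X$ denotes that minimizer.

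The \emph{shifted PMI} is $M_{ij}=\log(w_{ij}/p_{ij})$, which is $-\infty$ off the edges. We measure the deviation from it by the \emph{residual}
\begin{equation}\label{residual}
C_{ij}=\frac{m_{ij}}{1+e^{x_{ij}}},\qquad m_{ij}=1+e^{M_{ij}}.
\end{equation}
The formula $x_{ij}=M_{ij}$ of~\cite[Eq.~15]{wang} says that $C_{ij}=1$.

A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. For such a matrix $Z$ and $U\subseteq\mathcal V$, define
\[
\cut_U(Z)=\frac14\sum_{(i,j)\in\E,\ i,j\in U}d_id_j(1-Z_{ij}),\qquad \mathrm{GW}(U)=\max_Z\cut_U(Z).
\]
This is the Goemans--Williamson relaxation~\cite{gw} of Max-Cut with edge weights $d_id_j$. It cuts the fraction $(1-Z_{ij})/2$ of the edge $(i,j)$. If $Z$ is realized by unit vectors, a random hyperplane separates $i$ from $j$ with probability $\arccos(Z_{ij})/\pi\ge0.878\,(1-Z_{ij})/2$. Finally, $\partial U$ is the set of edges leaving $U$.

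\section{Proof}
Levy and Goldberg~\cite{levy} obtained shifted PMI by optimizing each inner product separately. Wang, Wang and Ye~\cite{wang} applied this argument to both versions of LINE, and Qiu et al.~\cite{qiu} to several models with separate context vectors. It is known that tying the vectors obstructs the factorization~\cite{allen}. Lin, Sussman and Ishwar~\cite{lin} studied the resulting semidefinite problem on expected block models, and Davison and Austern~\cite{davison} found its limit on exchangeable graphs with growing degrees. For a quadratic approximation of the loss, Karkada et al.~\cite{karkada,karkada2} showed that tied vectors keep the positive eigenvalues of the target and discard the negative ones.

We treat the exact loss on every network of bounded degree, where edge scores grow like $\log n$ and an expansion around zero does not apply. To our knowledge, neither the optimum in this regime nor its connection with Max-Cut has been described before. We first derive estimates from the optimality conditions and then identify the residual (Theorems~\ref{thm:cut} and~\ref{thm:entropy}). After that we determine when the PMI formula holds (Theorem~\ref{thm:pmi}) and compute $X$ on tree-like regular networks (Theorem~\ref{thm:regular}). Each statement follows the derivation that proves it.

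\subsection{Optimality Conditions of LINE(1st)}
We need some scalar inequalities. Let $x$ be real and $t=\tanh(x/2)$. The bounds $a/(1+a)\le\tanh a\le a$ for $a\ge0$ give
\begin{equation}\label{scalar}
2t^2\le xt,\qquad |x-2t|\le xt,\qquad |x|\le xt+2,\qquad x^2\le(2+|x|)\,xt.
\end{equation}
The function
\[
\psi(t)=(1+t)\log(1+t)+(1-t)\log(1-t)=\sum_{r\ge1}\frac{t^{2r}}{r(2r-1)}
\]
is convex on $[-1,1]$, lies between $t^2$ and $2t^2$, and satisfies $\psi'(t)=x$. Hence
\begin{equation}\label{convex1}
x(t-\tau)\ge\psi(t)-\psi(\tau)\ge t^2-2\tau^2\qquad(|\tau|\le1).
\end{equation}
Applying this to $\tau/\theta$, where $0<\theta\le1$, we also get
\begin{equation}\label{convex2}
x(t-\tau)\ge(1-\theta)\,xt-2\tau^2/\theta\qquad(|\tau|\le\theta).
\end{equation}

The derivative of the $(i,j)$ term of Eq.~\ref{objective} is $p_{ij}(1-C_{ij})$. At a minimum over the semidefinite cone, the gradient is positive semidefinite and annihilates $X$. With $Y=J-2C$, this reads
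\begin{equation}\label{kkt}
J+Y\succeq0,\qquad (J+Y)DX=0.
\end{equation}
Put $\mu_i=\sum_jd_jx_{ij}$, and note that $\sum_id_i\mu_i\ge0$ because $X\succeq0$. The second condition says
\begin{equation}\label{rows}
\sum_jd_jY_{lj}x_{ij}=-\mu_i\qquad\text{for all }l,i.
\end{equation}

The matrix $J-C$ is positive semidefinite with diagonal entries below $1$, so $0<C_{ij}<2$. On an edge, $m_{ij}=\Theta(n)$. Writing $u_{ij}=x_{ij}-L$, we have $C_{ij}=O(e^{-u_{ij}})$, and so every edge satisfies
\begin{equation}\label{edges}
u_{ij}\ge-O(1),\qquad C_{ij}|u_{ij}|=O(1),\qquad x_{ij}=M_{ij}-\log C_{ij}+O(1/n).
\end{equation}
For all pairs we can write $Y_{ij}=t_{ij}-b_{ij}$, where
\[
t_{ij}=\tanh(x_{ij}/2),\qquad b_{ij}=\frac{2(m_{ij}-1)}{1+e^{x_{ij}}}.
\]
Here $b_{ij}$ vanishes off the edges, $0\le b_{ij}\le2C_{ij}$, and $b_{ij}|x_{ij}|=O(L)$ by Eq.~\ref{edges}.

The main step is to bound each $T_i=\sum_jd_jx_{ij}t_{ij}$, which is a sum of nonnegative terms. Eq.~\ref{rows} with $l=i$ gives
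\begin{equation}\label{Tmu}
T_i=-\mu_i+O(L).
\end{equation}
Multiplying by $d_i$ and summing, we obtain $\sum_iT_i=O(nL)$. Let $\tau_j=\frac1n\sum_lt_{lj}$. By Eq.~\ref{scalar},
\[
\sum_j\tau_j^2\le\frac1n\sum_{l,j}t_{lj}^2=O(L),\qquad \sum_j|x_{ij}|\le T_i+2n=O(nL).
\]
Now take Eq.~\ref{rows} with $l=i$ and subtract its average over $l$:
\begin{equation}\label{centered}
\sum_jd_jx_{ij}(t_{ij}-\tau_j)=\sum_jd_jx_{ij}\Big(b_{ij}-\frac1n\sum_lb_{lj}\Big)=O(L).
\end{equation}
Eqs.~\ref{convex1} and~\ref{centered} give $\sum_jt_{ij}^2=O(L)$ for every $i$. By symmetry and Cauchy--Schwarz, $|\tau_j|=O(\sqrt{L/n})\le1/2$ for every $j$. We may therefore apply Eq.~\ref{convex2} with $\theta=1/2$ to Eq.~\ref{centered}, which yields $T_i=O(L)$ for every $i$.

By Eqs.~\ref{scalar} and~\ref{Tmu}, it follows that $|x_{ij}|=O(L)$, $\sum_jx_{ij}^2=O(L^2)$ and $|\mu_i|=O(L)$. Let $\nu_l=d_l/\vol$. Since $|x-2t|\le xt$,
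\[
(Y\nu)_j=\frac{\mu_j}{2\vol}+O\Big(\frac{T_j+1}{n}\Big)=O(L/n).
\]
Averaging Eq.~\ref{rows} over $l$ with weights $\nu_l$ now improves the bound on $\mu_i$ to $O(L/n)\sum_j|x_{ij}|=O(L^2/\sqrt n)$. Lastly, if $j$ is a neighbor of $i$, then $x_{ii}\ge x_{ij}^2/x_{jj}=\Omega(L)$, so $Y_{ii}=\tanh(x_{ii}/2)$ is polynomially close to $1$. We have proved the following.

\begin{lemma}\label{lem}
There is a constant $c=c(\Delta,k)\in(0,1/2]$ such that, for all $i$ and $j$,
\begin{gather*}
|x_{ij}|=O(L),\qquad \sum_lY_{il}^2=O(L),\qquad Y_{ii}=1-O(n^{-c}),\\
|(Y\nu)_i|=O(L/n),\qquad |\mu_i|=O(1).
\end{gather*}
\end{lemma}

\subsection{Equivalence of LINE(1st) and the Max-Cut Relaxation}
We first turn $Y$ into a correlation matrix. Let $P=I-\nu\one^T$. As $\one^TP=0$, Eq.~\ref{kkt} gives
\[
0\preceq P^T(J+Y)P=Y-\one(Y\nu)^T-(Y\nu)\one^T+(\nu^TY\nu)J.
\]
By Lemma~\ref{lem}, this matrix differs from $Y$ by $O(L/n)$ in each entry. Rescale its rows and columns symmetrically to make the diagonal $1$, and call the result $Z$. Then
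\begin{equation}\label{ZY}
Z_{ij}=Y_{ij}+O\big(n^{-c}|Y_{ij}|+L/n\big).
\end{equation}

Next we compare $Z$ with any correlation matrix $Z'$ on a set $U$, extended by zeros. Since $\langle DXD,Z'\rangle\ge0$, Eq.~\ref{rows} with $l=i$ gives
\begin{equation}\label{master}
\sum_{i\in U}\sum_jd_id_j\,x_{ij}(Y_{ij}-Z'_{ij})\le-\sum_{i\in U}d_i\mu_i=O(|U|).
\end{equation}
Off the edges $Y_{ij}=t_{ij}$, so $x_{ij}(Y_{ij}-Z'_{ij})\ge-2(Z'_{ij})^2$ by Eq.~\ref{convex1}. On an edge, Eqs.~\ref{edges} and~\ref{ZY} give
\begin{equation}\label{edgeterm}
\begin{aligned}
x_{ij}(Y_{ij}-Z'_{ij})&=L(Y_{ij}-Z'_{ij})+(1-Z'_{ij})u_{ij}-2C_{ij}u_{ij}\\
&\ge L(Z_{ij}-Z'_{ij})+(1-Z'_{ij})|u_{ij}|-O(1).
\end{aligned}
\end{equation}
Thus the edges inside $U$ contribute at least $4L(\cut_U(Z')-\cut_U(Z))-O(|U|)$ to Eq.~\ref{master}, and each edge leaving $U$ contributes at least $-O(L)$. Since $|U|\le\|Z'\|_F^2$, we arrive at the main result.

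\begin{theorem}\label{thm:cut}
The correlation matrix $Z$ has the following properties.
\begin{enumerate}
\item[(a)] Every pair satisfies $C_{ij}=(1-Z_{ij})/2+O(n^{-c})$, and every edge satisfies
\[
\overrightarrow{v_i}^T\cdot\overrightarrow{v_j}=M_{ij}-\log C_{ij}+O(1/n).
\]
\item[(b)] Every row satisfies $\sum_jZ_{ij}^2=O(\log n)$.
\item[(c)] For every $U\subseteq\mathcal V$ and every correlation matrix $Z'$ on $U$,
\[
\cut_U(Z)\ge\cut_U(Z')-O\Big(|\partial U|+\frac{\|Z'\|_F^2}{\log n}\Big).
\]
\end{enumerate}
\end{theorem}

In particular, $\cut_U(Z)\ge\mathrm{GW}(U)-O(|U|^2/L)$ on every connected component $U$. For example, the unique optimum of the relaxation on an unweighted triangle has $Z_{ij}=-1/2$. The edges of such a component therefore have scores $M_{ij}+\log(4/3)+o(1)$, whatever the rest of the network is.

Large components can be handled by separators. If a graph on $s$ vertices excludes a fixed minor, then removing $O(\sqrt s)$ vertices leaves components of size at most $2s/3$~\cite{ast}. Apply this recursively until all components have size at most $r$. Charging $O(s^{-1/2})$ to each vertex of a piece of size $s$ that is split, and summing a geometric series, shows that $O(n/\sqrt r)$ vertices are removed. Treat these as singleton blocks, and let $Z'$ be the block-diagonal part of an optimal solution of the relaxation. Then $\|Z'\|_F^2\le rn$ and $\cut_{\mathcal V}(Z')\ge\mathrm{GW}(\mathcal V)-O(n/\sqrt r)$. Taking $r=L^{2/3}$ in Theorem~\ref{thm:cut}(c) and using $\mathrm{GW}(\mathcal V)\ge\cut_{\mathcal V}(I)\ge n/4$ gives the following.

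\begin{corollary}
If $\mathcal G$ is planar, or excludes any fixed minor, then
\[
\cut_{\mathcal V}(Z)\ge\big(1-O((\log n)^{-1/3})\big)\,\mathrm{GW}(\mathcal V),
\]
with a constant that also depends on the minor. Hyperplane rounding of $Z$ gives, in expectation, a $(0.878-o(1))$-approximate maximum cut for the weights $d_id_j$.
\end{corollary}

On a general network we can still name the program that $Z$ solves. Let $H(a)=-a\log a-(1-a)\log(1-a)$ and $h_{ij}(a)=m_{ij}H(a/m_{ij})$. Let $Z^*$ be the unique correlation matrix maximizing the strictly concave function
\begin{equation}\label{Phi}
\Phi(Z')=\sum_{i,j}d_id_j\,h_{ij}\Big(\frac{1-Z'_{ij}}2\Big).
\end{equation}
On an edge, $h_{ij}(a)=aL+O(1)$ for $a\in[0,1]$. Elsewhere, $h_{ij}((1-z)/2)=\log2-\psi(z)/2$. So, apart from a term independent of $Z'$, this is a regularized cut value:
\[
\Phi(Z')=2L\cut_{\mathcal V}(Z')-\frac12\sum_{(i,j)\notin\E}d_id_j\,\psi(Z'_{ij})+O(n).
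\]

We have $h_{ij}'(C_{ij})=\log(m_{ij}/C_{ij}-1)=x_{ij}$, and $h_{ij}''(a)\le-1/a\le-1/2$ for $0<a<\min(2,m_{ij})$. Eq.~\ref{Phi} also makes sense at $Y$, and expanding around $Y$ gives
\[
\Phi(Z^*)\le\Phi(Y)+\frac12\sum_{i,j}d_id_j\,x_{ij}(Y_{ij}-Z^*_{ij})-\frac1{16}\|Y-Z^*\|_F^2.
\]
The middle term is nonpositive, by Eq.~\ref{master} with $U=\mathcal V$ and $\sum_id_i\mu_i\ge0$. Since $\Phi(Z^*)\ge\Phi(Z)$, we get $\|Y-Z^*\|_F^2\le16(\Phi(Y)-\Phi(Z))$.

We bound this difference term by term using Eq.~\ref{ZY}. Only $O(nL)$ pairs are edges or have $|Y_{ij}|>1/2$. As $|H(a)-H(a')|\le H(|a-a'|)$ and $H(\delta)\le\delta\log(e/\delta)$, each of them contributes $O(n^{-c}L)$. Every other pair contributes $O\big((|Y_{ij}|+L/n)(n^{-c}|Y_{ij}|+L/n)\big)$, because $\psi'(z)=O(|z|)$ on $[-3/4,3/4]$. By Lemma~\ref{lem} and Cauchy--Schwarz, these terms sum to $O(n^{1-c}L+n^{1/2}L^{3/2})$. Eq.~\ref{ZY} also gives $\|Z-Y\|_F^2=O(n^{1-2c}L+L^2)$. Together these bounds prove the next statement.

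\begin{theorem}\label{thm:entropy}
On every network, the matrix $Z$ obtained from LINE(1st) and the optimum $Z^*$ of the entropy-regularized Max-Cut relaxation satisfy
\[
\frac1n\|Z-Z^*\|_F^2=O(n^{-c}\log^2n).
\]
\end{theorem}

\subsection{Conditions for Equivalence of LINE(1st) and PMI Factorization}
Consider a sequence of networks with $n\to\infty$. We say that \emph{the PMI formula holds} if, for every fixed $\delta>0$, only $o(n)$ edges have $|x_{ij}-M_{ij}|>\delta$. By Theorem~\ref{thm:cut}(a), this is equivalent to
\begin{equation}\label{allcut}
\sum_{(i,j)\in\E}(1+Z_{ij})=o(n).
\end{equation}

Suppose first that deleting $o(n)$ edges leaves a bipartite network whose largest component has size $o(L)$. Let $\chi_i=\pm1$ indicate the side of $i$. Put $Z'_{ij}=\chi_i\chi_j$ within components and $Z'_{ij}=0$ between them. Then $\|Z'\|_F^2=o(nL)$, and $Z'_{ij}=-1$ on all but $o(n)$ edges. Theorem~\ref{thm:cut}(c) gives Eq.~\ref{allcut}.

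Conversely, suppose that the sum in Eq.~\ref{allcut} is at most $\varepsilon^2n$, where $0<\varepsilon\to0$. A random hyperplane leaves an edge uncut with probability $O(\sqrt{1+Z_{ij}})$. By Cauchy--Schwarz, deleting $O(\varepsilon n)$ edges makes the network bipartite.

It remains to break the network into small pieces. We adapt the argument of Arora, Barak and Steurer~\cite{abs} that many small Laplacian eigenvalues force a small set with a small boundary. The matrix $K=(Z_{ij}^2)$ is a correlation matrix by the Schur product theorem. By Theorem~\ref{thm:cut}(b), its row sums, and hence its eigenvalues, are at most some $r=O(L)$. Take any $U$ with $|U|\ge\varepsilon n$. Let $K_U$ be the corresponding principal submatrix, and let $\Lambda$ be the unweighted Laplacian of the subnetwork induced on $U$. Then
\[
\operatorname{tr}(\Lambda K_U)=\sum_{(i,j)\in\E,\ i,j\in U}(1-Z_{ij}^2)\le2\varepsilon|U|.
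\]
As $\xi$ runs over an orthonormal eigenbasis of $\Lambda$, the numbers $\xi^TK_U\xi$ lie in $[0,r]$ and sum to $|U|$. Eigenvalues above $4\varepsilon$ account for at most half of this sum. Hence at least $|U|/(2r)$ eigenvalues of $\Lambda$ are at most $4\varepsilon$.

Set $s=\log(2r)/\sqrt\varepsilon$. Since $\operatorname{tr}e^{-2s\Lambda}\ge e^{-8s\varepsilon}|U|/(2r)$, there is a coordinate vector $\mathbf e_i$ for which the probability vector $f=e^{-s\Lambda}\mathbf e_i$ satisfies
\[
\|f\|^2\ge(2r)^{-1-8\sqrt\varepsilon}.
\]
The function $a\mapsto-\log\|e^{-a\Lambda}\mathbf e_i\|^2$ is concave and vanishes at $0$. Its derivative at $s$ is $2f^T\Lambda f/\|f\|^2$, so
\[
\frac{f^T\Lambda f}{\|f\|^2}\le\frac{-\log\|f\|^2}{2s}=O(\sqrt\varepsilon).
\]
Let $g_j=\max(f_j-\|f\|^2/4,\,0)$. The support of $g$ has size at most $4/\|f\|^2\le L^{1+o(1)}$. Moreover $\|g\|^2\ge\|f\|^2/2$ and $g^T\Lambda g\le f^T\Lambda f$. Summing over the unordered edges inside $U$,
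\[
\sum_{\{j,l\}}|g_j^2-g_l^2|\le\big(2\Delta\|g\|^2\,g^T\Lambda g\big)^{1/2}=O(\varepsilon^{1/4})\|g\|^2.
\]
Integrating over the threshold $a>0$ shows that some nonempty set $S=\{j:g_j^2>a\}$ sends only $O(\varepsilon^{1/4})|S|$ edges to $U\setminus S$.

Start from $U=\mathcal V$ and split off such sets until $|U|<\varepsilon n$. Then delete all edges inside what remains of $U$. In total $O(\varepsilon^{1/4}n)$ edges are deleted, which completes the converse.

\begin{theorem}\label{thm:pmi}
The PMI formula holds if deleting $o(n)$ edges leaves a bipartite network with components of size $o(\log n)$. It holds only if deleting $o(n)$ edges leaves a bipartite network with components of size at most $(\log n)^{1+o(1)}$.
\end{theorem}

By the separator argument above, the formula holds on trees and square grids. It fails on triangular lattices and on all expanders, including bipartite ones. On disjoint copies of a bipartite expander, it holds when the copies have size $o(\log n)$ and fails when they have size $(\log n)^{1+\delta}$ with $\delta>0$ fixed. The exponent $1$ is thus sharp, although we do not close the gap between the two size bounds.

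\subsection{Equivalence of LINE(1st) and Shifted Adjacency Factorization}
Now let the networks be unweighted and $\Delta$-regular, with $\Delta\ge3$ and adjacency matrix $A$. Put $\lambda=2\sqrt{\Delta-1}$ and $\theta=\lambda/\Delta<1$. Call a vertex \emph{good} if its ball of radius $R$ induces a tree. The sequence is \emph{tree-like} if all but $o(n)$ vertices are good, for some $R$ with $R/\log\log n\to\infty$.\footnote{Random regular networks are tree-like with high probability. In the configuration model, which is simple with probability bounded away from zero, a vertex fails to be good with probability $O(\Delta^{2R+2}/n)$. Take $R=\lfloor\sqrt L\rfloor$.} Assume that this is the case.

We first bound $\langle A,Z\rangle$ from below. Let $A'$ keep only the edges between good vertices. The infinite $\Delta$-regular tree has spectral radius $\lambda$~\cite{kesten}, so counting closed walks gives $\operatorname{tr}(A')^{2R}\le n\lambda^{2R}$. For fixed $\delta>0$, the spectral projection $\Pi$ of $A'$ for eigenvalues below $-\lambda-\delta$ therefore has rank at most $n(1+\delta/\lambda)^{-2R}=o(n/L)$. We have $A'\succeq-(\lambda+\delta)I-\Delta\Pi$, and $\langle\Pi,Z\rangle\le\|\Pi\|_F\|Z\|_F=o(n)$ by Theorem~\ref{thm:cut}(b). As $\delta$ is arbitrary,
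\begin{equation}\label{lower}
\langle A,Z\rangle\ge-\lambda n-o(n).
\end{equation}

For comparison we use truncated waves on the tree, a known construction~\cite{csoka,thompson}. Fix an integer $\ell\ge2$ and take $n$ so large that $R\ge3\ell$. For a good vertex $i$, define a unit vector $z_i\in\mathbb R^{\mathcal V}$ by
\[
z_i(a)=\frac{(-1)^r}{\sqrt{\ell\Delta(\Delta-1)^{r-1}}}\quad\text{if }r=\operatorname{dist}(i,a)\in\{1,\dots,\ell\},
\]
and $z_i(a)=0$ otherwise. Give each remaining vertex a unit vector in a new orthogonal direction. The Gram matrix $Z'$ has $\|Z'\|_F^2=O_\ell(n)$. For adjacent good vertices, each side of the edge and each $r\in\{1,\dots,\ell-1\}$ contribute $-\sqrt{\Delta-1}/(\ell\Delta)$ to the inner product. Hence $Z'_{ij}=-(1-1/\ell)\theta$ on these edges.

In addition, $|Z'_{ij}|\le\theta$ whenever $i\ne j$. Only good vertices at distance at most $2\ell$ need checking, and then both supports lie in the tree around $i$. Split this tree at an edge of the path from $i$ to $j$. The squared norms $\alpha$ of $z_i$ on the side of $j$ and $\beta$ of $z_j$ on the side of $i$ are at most $1/\Delta$. Therefore
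\[
|Z'_{ij}|\le\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\le\theta.
\]

Insert $Z'$ into Eq.~\ref{master} with $U=\mathcal V$. Use Eq.~\ref{convex1} on the diagonal, Eq.~\ref{edgeterm} on the edges, and Eq.~\ref{convex2} on the set $\mathcal N$ of remaining pairs. Together with Eq.~\ref{lower}, this gives
\[
(1-\theta)\Big(\sum_{\mathcal N}x_{ij}t_{ij}+\sum_{\E}|u_{ij}|\Big)\le L\langle A,Z'-Z\rangle+O_\ell(n)\le\Big(\frac\lambda\ell+o(1)\Big)nL.
\]
The left side is nonnegative and $\ell$ is arbitrary. Hence the left side is $o(nL)$, and
\begin{equation}\label{value}
\langle A,Z\rangle=-\lambda n+o(n).
\end{equation}
Since $|x_{ij}|=O(L)$, Eq.~\ref{scalar} gives $\sum_{\mathcal N}x_{ij}^2+\sum_{\E}u_{ij}^2=o(nL^2)$. In terms of the bounded numbers $y_i=x_{ii}/L-\lambda$, this says
\begin{equation}\label{offdiag}
\big\|X/L-A-\lambda I-\operatorname{diag}(y)\big\|_F^2=o(n).
\end{equation}

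It remains to show that $\|y\|^2=o(n)$. Sum Eq.~\ref{rows} with $l=i$ over $i$. Using Eq.~\ref{scalar} on the diagonal, $x_{ij}t_{ij}\ge0$ on $\mathcal N$, and Eq.~\ref{edgeterm} with $0$ in place of $Z'_{ij}$ on the edges, we get
\[
0\ge\sum_{i,j}x_{ij}Y_{ij}\ge\sum_ix_{ii}+L\langle A,Z\rangle-O(n).
\]
So $\sum_iy_i\le o(n)$ by Eq.~\ref{value}. On the other hand, for any vector $g$ with uniformly bounded entries, Eq.~\ref{offdiag} and Cauchy--Schwarz give
\[
0\le\frac1L\sum_{i,j}g_ig_jZ'_{ij}x_{ij}=\sum_i(\lambda+y_i)g_i^2-\Big(1-\frac1\ell\Big)\theta\,g^TAg+o(n).
\]
As $\ell$ is arbitrary, $\sum_iy_ig_i^2+\theta\,g^T(\Delta I-A)g\ge-o(n)$. Take $g=\one-sy$ with a constant $s>0$. Since $(\Delta I-A)\one=0$, we obtain
\[
\sum_iy_i-2s\|y\|^2+O(s^2)\|y\|^2\ge-o(n).
\]
A sufficiently small $s$ gives $\|y\|^2=o(n)$. Combining this with Eq.~\ref{offdiag}, and Eq.~\ref{value} with Theorem~\ref{thm:cut}(a), we obtain both the factored matrix and its average deviation from shifted PMI.

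\begin{theorem}\label{thm:regular}
On tree-like $\Delta$-regular networks with $\Delta\ge3$, the optimal Gram matrix of LINE(1st) satisfies
\[
\frac1n\Big\|\frac X{\log n}-\big(A+2\sqrt{\Delta-1}\,I\big)\Big\|_F^2\longrightarrow0,
\]
and
\[
\frac1{|\E|}\sum_{(i,j)\in\E}e^{M_{ij}-x_{ij}}\longrightarrow\frac12+\frac{\sqrt{\Delta-1}}\Delta.
\]
\end{theorem}

On these networks the exact loss restores positive semidefiniteness by shifting the spectrum of $A$, whereas the quadratic approximation of~\cite{karkada,karkada2} discards negative eigenvalues. For every fixed $k$, almost all adjacent vertices have cosine similarity $1/(2\sqrt{\Delta-1})+o(1)$.

\end{document}
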